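# THE COST OF THE FIXED-POLICY CRITIC IN THE SYNCHRONOUS BOUNDED ACTOR-CRITIC, AND A CORRECTION THAT MATCHES MODEL-BASED PLANNING TO FIRST ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bounded Actor-Critic (AC) averages temporal-difference errors in its actor and updates its critic with the Bellman equation of a fixed policy. This paper studies the cost of that critic. The setting is a finite discounted Markov decision process (MDP) with rewards in $[-1,1]$ and effective horizon $H$, in which every state-action pair is simulated once per sweep.

For large $H$ and $\varepsilon\le1$, the algorithm needs at least $H^5/\varepsilon^2$ sweeps in the worst case, up to logarithmic factors, to deliver an $\varepsilon$-optimal policy. This holds for a class of regular learning rates that includes the usual rules, in either order of the timescales.

One term, adapted from Baird's advantage updating, is then added to the critic. It vanishes unless the greedy action changes. With suitable regular rates, the corrected algorithm needs $\tilde O(H^3/\varepsilon^2)$ sweeps for $\varepsilon\le1$, which is the minimax rate. With a second choice of rates and $T\ge4H^4$ sweeps, it reproduces the solution of the empirical MDP to within $\tilde O(H^3T^{-3/4})$. This requires neither an action gap nor a unique optimal policy.

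## 1 INTRODUCTION

A Markov decision process (MDP) that is available only through a simulator can be solved in two ways. A model-based method estimates the transition probabilities and applies dynamic programming. A model-free Reinforcement Learning method, such as the Actor-Critic (AC) of Barto et al. (1983), uses each transition once and discards it. The second approach saves memory, and a basic question is how much simulation it wastes in return.

The bounded AC of Lawhead and Gosavi (2019) keeps the actor's values finite without a projection. Gosavi (2020) studied it under epsilon-greedy action selection. That work stresses one difference from Q-Learning: the critic uses the linear Bellman equation of a fixed policy rather than the optimality equation. It leaves open what this difference does to the number of transitions required.

This paper addresses that question for the synchronous form of the algorithm, in which each sweep simulates every state-action pair once. Rewards lie in $[-1,1]$, the discount factor is $\lambda$, and $H=1/(1-\lambda)$. There are three results.

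1. For large $H$ and $\varepsilon\le1$, there is an MDP on which the bounded AC needs $H^5/\varepsilon^2$ sweeps, up to logarithmic factors, under all regular learning rates (Theorem 1).
2. After a correction that acts only when the greedy action changes, and with suitable regular rates, $\tilde O(H^3/\varepsilon^2)$ sweeps suffice on every MDP for $\varepsilon\le1$ (Theorem 2). The output is the last greedy policy.
3. With another choice of rates, the corrected algorithm agrees with the model-based solution computed from the *same transitions* to order $T^{-3/4}$ after $T\ge4H^4$ sweeps (Theorem 3). This is below the statistical error of order $T^{-1/2}$. The bound is uniform over MDPs, including those with tied actions.

Section 2 gives the background and reviews earlier work. Section 3 defines the two algorithms and the regular learning rates. The lower bound is proved in Section 4 and the two upper bounds in Section 5. Section 6 concludes.

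## 2 BACKGROUND AND LITERATURE REVIEW

### 2.1 Preliminaries and Notation

The following notation is used throughout. Symbols introduced inside a proof are local to it.

- $\mathscr S$ and $\mathscr A(i)$: the finite sets of states and of actions in state $i$
- $x=(i,a)$: a state-action pair; $N$ is the number of pairs
- $p(i,a,j)$ and $r(i,a,j)\in[-1,1]$: the transition probability and the reward
- $\bar r(x)$: the expected reward; also $p_xV=\sum_jp(i,a,j)V(j)$
- $\lambda\in(0,1)$: the discount factor, with $H=1/(1-\lambda)$
- $h_\mu$ and $p_\mu$: the value function and transition matrix of a deterministic policy $\mu$
- $h^*$: the optimal value function
- $D(V)(x)=\bar r(x)+\lambda p_xV-V(i)$: the expected temporal-difference (TD) error of $V$
- $\sigma(x)$: the standard deviation of $r(i,a,j)+\lambda h^*(j)$ when $j\sim p(i,a,\cdot)$
- $\|\cdot\|$: the maximum norm
- $C$: an absolute constant that may change between lines; $\tilde O$ hides logarithmic factors

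A policy $\mu$ is $\varepsilon$-optimal if $\|h^*-h_\mu\|\le\varepsilon$. The map $D$ is affine and 2-Lipschitz. For $E\in\mathbb R^N$, let $h[E]$ be the optimal value function when the expected rewards are $\bar r+E$. The contraction property of the Bellman operator (Puterman 1994) gives

$$\max_a\,(D(h[E])+E)(i,a)=0,\qquad \|h[E]-h[E']\|\le H\|E-E'\|.\tag{1}$$

Two inequalities for martingale differences $X_k$ are needed. Each holds with probability at least $1-2e^{-L}$.

- Azuma–Hoeffding: if $|X_k|\le b_k$ for constants $b_k$, then $|\sum X_k|\le(2L\sum b_k^2)^{1/2}$.
- Freedman (1975): if $|X_k|\le b$ and the conditional variances sum to at most $v$, then $|\sum X_k|\le\sqrt{2vL}+bL$.

### 2.2 The Simulation Framework

In sweep $k=0,\dots,T-1$, the simulator independently draws one successor $j$ for every pair $x=(i,a)$. If $V_k$ is the current critic, the TD error is

$$\delta_k(x)=r(i,a,j)+\lambda V_k(j)-V_k(i).$$

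The *empirical MDP* replaces $p$ by the transition frequencies $\hat p$ observed in the $T$ sweeps. Its expected TD error is denoted by $\hat D$ and its optimal value function by $\hat h$. A model-based method computes $\hat h$ and the advantages $\hat D(\hat h)$. This can require $N|\mathscr S|$ stored numbers.

### 2.3 Literature Review

Asymptotic convergence of tabular ACs was analyzed by Konda and Borkar (1999), and with reversed timescales by Bhatnagar et al. (2022). Recent analyses of single-loop ACs obtain the optimal power $\varepsilon^{-2}$ (Hamza and Chen 2026; Kumar et al. 2026). The concerns here are the power of $H$ and the exact leading error.

The minimax number of transitions is $NH^3/\varepsilon^2$, up to logarithmic factors (Azar et al. 2013; Sidford et al. 2018). Solving the empirical MDP attains it (Agarwal et al. 2020; Zurek and Chen 2026). So do variance-reduced model-free methods, on restricted ranges of $\varepsilon$ (Sidford et al. 2018; Wainwright 2019; Jin et al. 2024). A recent model-free method covers all $\varepsilon<H$ (arXiv:2612.20059). Q-Learning needs order $H^4/\varepsilon^2$ sweeps to estimate the optimal Q-values (Li et al. 2024). The rate in Theorem 2 is therefore known for other algorithms. What is new there is that one term separates it from the lower bound of Theorem 1.

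The idea of moving the critic by the change in the largest advantage is due to Baird (1993). Closely related recursions that average sampling errors appear in Azar et al. (2012) and Kozuno et al. (2022). The latter is the closest predecessor of Theorem 2. It uses a batch of transitions per pair in each iteration, and it proves the minimax rate for the last policy when $\varepsilon\le1/H$.

As for the leading error, variance-reduced Q-Learning has instance-dependent guarantees up to constants and logarithms (Khamaru et al. 2021). Zap Q-Learning targets the optimal covariance with a matrix gain (Devraj and Meyn 2017). Averaged Q-Learning attains that covariance under a Lipschitz condition, which holds when the optimal policy is unique (Li et al. 2023). Theorem 3 needs no such condition, and its remainder involves no action gap. No earlier bound of this kind for a method with $O(N)$ memory appears to be available.

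Two proof techniques below are borrowed. They are the total-variance argument of Azar et al. (2013) and the one-parameter decoupling of Agarwal et al. (2020).

### 2.4 Nature of the Fixed-Policy Update

The following intuition may help in reading the proofs. When a noisy action is greedy, a bad sample lowers both its actor value and the critic. If the action thereby loses its lead, the good sample that restores the lead is seen by the actor alone. The critic therefore loses a little at each change of action.

A low critic value in turn makes an action that *remains* in the state look poor, because that action is evaluated through the critic. The noisy action then returns, and the cycle repeats. The correction below gives the critic the amount that it missed.

## 3 BOUNDED ACTOR-CRITIC AND ITS CORRECTION

Let $M_k(i)=\max_aP_k(i,a)$, where $P_k$ is the actor. Let $\mu_k(i)$ be the maximizing action, with ties broken by a fixed order.

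- Inputs: Set $P_0=0$ and $V_0=0$. Choose $T$ and deterministic learning rates $\alpha_k,\beta_k\in(0,1]$.
- Loop for $k=0,\dots,T-1$:
  - Simulate one sweep.
  - Actor's update:
  $$P_{k+1}=(1-\alpha_k)P_k+\alpha_k\delta_k.\tag{2}$$
  - Critic's update in the **bounded AC**:
  $$V_{k+1}(i)=V_k(i)+\beta_k\,\delta_k(i,\mu_k(i)).\tag{3}$$
  - Critic's update in the **corrected AC**:
  $$V_{k+1}(i)=V_k(i)+\beta_k\left[\delta_k(i,\mu_k(i))+\frac{M_{k+1}(i)-P_{k+1}(i,\mu_k(i))}{\alpha_k}\right].\tag{4}$$
- Output: The policy $d=\mu_T$.

Equations (2) and (3) are the updates of Gosavi (2020) in synchronous form. Every action is explored, while the critic follows the greedy action, as it does in the limit of epsilon-greedy selection. Both algorithms store $N+O(|\mathscr S|)$ numbers and do constant work per transition. Equations (3) and (4) coincide whenever $\mu_{k+1}(i)=\mu_k(i)$.

**Regular Learning Rates:** For $R\ge1$, the rates are called *$R$-regular* if both sequences are non-increasing and, for $k\le T-2$,

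$$\frac{\alpha_k}{\alpha_{k+1}}\le1+\frac R{k+1},\qquad\frac{\beta_k}{\beta_{k+1}}\le1+\min\Big\{\beta_k,\frac1{k+1}\Big\}.\tag{5}$$

No relation between the two sequences is imposed. With $R=1$, each sequence may be any of the following:

- a constant;
- $(k+1)^{-q}$ with $0<q\le1$;
- $A/(k+B)$ with $1\le A\le B$;
- $\ln(k+3)/(k+3)$.

Up to a shift of the index, the last two are the rules used in Gosavi (2020).

**A Single Trajectory:** Sweeps can also be collected along one trajectory, provided the action-selection rule keeps visiting every pair. A sweep ends once every pair has been tried, and only the first transition from each pair is used. These transitions can be regarded as drawn at the start of the sweep, so they have the law of Section 2.2. All results below then apply, at a cost of one cover time per sweep.

## 4 A LOWER BOUND FOR THE BOUNDED ACTOR-CRITIC

**Theorem 1** There is an absolute constant $C_1$ with the following property. Let $H\ge C_1$, $\varepsilon\in(0,1]$, $R\ge1$, and $J=\lceil C_1(R+\ln(H/\varepsilon))\rceil$. There is an MDP with at most $12^J$ pairs such that, for every

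$$1\le T\le\frac{H^5}{\varepsilon^2J^{20}}$$

and all $R$-regular learning rates, the policy delivered by the bounded AC fails to be $\varepsilon$-optimal with probability at least $0.9$.

When $R=O(\ln(H/\varepsilon))$, the size of this MDP is polynomial in $H/\varepsilon$.

*Proof.* Comparisons between constants and powers of $J$ use that $C_1$ is large. An event is called *likely* if it fails with probability $e^{-\Omega(J)}$, with an absolute implied constant. The proof uses $O(T^2)$ likely events. Since $T\le(H/\varepsilon)^5$, they hold together with probability at least $0.9$. Each is assumed to hold once it has been introduced.

**The MDP:** Let $Y$ be the average of $J$ independent fair signs. Put $n_0=\lceil H\rceil$ and $\rho=10\varepsilon/H$, so that $1/4\le\lambda^{n_0}\le1/e$.

For each possible value $y$ of $Y/20$ or $Y/2$, there is a deterministic chain $(y,1)\to\dots\to(y,n_0)$ whose last state is absorbing. The reward is $y-\rho$ in the last state and $y$ in the others. There are three decision states.

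- State $o$ has $11^J$ identical *gambles*, each leading to $(Y/20,1)$. It also has an action *stay*, which returns to $o$.
- State $o'$ has $11^J$ gambles, each leading to $(Y/2,1)$. It also has an action that leads to $o$.
- State $o''$ has two actions. The first pays $\varepsilon$ and leads to an absorbing state with reward $0$. The second pays $-\varepsilon$ and leads to an absorbing state with reward $4\varepsilon/(\lambda H)$.

All actions at $o$ and $o'$ pay $0$, and ties favor gambles. A gamble has value $-\rho H\lambda^{n_0}\le-2.5\varepsilon$, whereas $h^*(o)=h^*(o')=0$. The actions at $o''$ have values $\varepsilon$ and $3\varepsilon$. Hence a policy fails if it gambles at $o$ or $o'$, or takes the first action at $o''$.

If $\sum_{k<T}\beta_k\le H/4$, then $\lambda V_k\le\varepsilon$ at the rewarding absorbing successor of $o''$. The first action at $o''$ then has the larger TD error in every sweep, and the policy fails. Assume from now on that $\sum_{k<T}\beta_k>H/4$.

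**Two Facts on Random Signs:** Let $Y_t$ be independent copies of $Y$, and let $c$ be a deterministic vector with Euclidean norm $|c|$. Hoeffding's inequality gives, for $b>0$,

$$\Pr\Big(\sum c_tY_t>b|c|\Big)\le e^{-Jb^2/2}.\tag{6}$$

Next, $\sum c_tY_t$ is the average of $J$ independent symmetric sums. Each has second moment $|c|^2$ and fourth moment at most $3|c|^4$. By the Paley–Zygmund inequality, each is at least $|c|/2$ with probability at least $3/32$. Since $11^J(3/32)^J\ge J/32$,

$$\text{it is likely that one of }11^J\text{ independent copies of }\textstyle\sum c_tY_t\text{ is at least }|c|/2.\tag{7}$$

**Reduced Dynamics:** Let $B_k$ be a sum of independent Bernoulli variables with means $\beta_0,\dots,\beta_{k-1}$. On the chains, induction shows that $V_k$ is the expected discounted sum of the first $B_k$ rewards. Define

$$f_k=-\rho\,\mathsf E\sum_{n_0\le t<B_k}\lambda^t,\qquad\Delta_k=-\rho\,\mathsf E[\lambda^{B_k};B_k\ge n_0],$$

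$$\sigma_k=\frac{\lambda H}{20}\big(1-\mathsf E\lambda^{B_k}\big),\qquad\gamma_k=\rho\lambda^{n_0}\Pr(B_k\ge n_0).$$

Summing geometric series gives

$$\lambda V_k(y,1)=20\sigma_ky+f_k+\Delta_k,\qquad f_{k+1}=f_k+\beta_k\Delta_k,\qquad-f_k/H=\Delta_k+\gamma_k.$$

Since $\mathsf E\lambda^{B_k}=\prod_{t<k}(1-\beta_t/H)$, the sequence $\sigma_k$ is increasing and concave, with $\sigma_0=0$. Also $\sigma_k\ge(H/40)\Pr(B_k\ge n_0)$, and therefore

$$0\le\gamma_k\le g\sigma_k,\qquad g=150\varepsilon/H^2.$$

Call $k$ a *gamble time* or a *stay time* according to $\mu_k(o)$. Let $Y_k(a)$ be the outcome of gamble $a$ at $o$. Let $Y_k$ be the outcome of the gamble with the largest actor value, with ties broken as in the algorithm. That gamble is selected before the sweep, so the $Y_k$ are independent copies of $Y$.

With $v_k=V_k(o)-f_k$, Equation (3) becomes

$$v_{k+1}=\begin{cases}(1-\beta_k)v_k+\beta_k\sigma_kY_k&\text{at a gamble time,}\\(1-\beta_k/H)v_k+\beta_k\gamma_k&\text{at a stay time.}\end{cases}\tag{8}$$

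The lead $X_k(a)=P_k(o,a)-P_k(o,\text{stay})$ of gamble $a$ satisfies

$$X_{k+1}(a)=(1-\alpha_k)X_k(a)+\alpha_k\big(\sigma_kY_k(a)-\lambda v_k-\gamma_k\big).\tag{9}$$

The leads of the gambles at $o'$ satisfy the same equation, with independent outcomes and with $10\sigma_k$ in place of $\sigma_k$.

**While the Actor's Memory Is Short:** For $k\ge1$, put $\ell_k=\min\{k,1/\alpha_{k-1}\}$, which is non-decreasing. Put $\ell^*=(12g)^{-2}=H^4/(1800\varepsilon)^2$. It is first shown that every $k\le T$ with $\ell_k\le\ell^*$ is a gamble time. Time $0$ is one by the tie rule.

For $s<t$, let $K_{t,s}=\beta_s\prod_{s<l<t}(1-\beta_l)$. By (5), $\beta_s(1-\beta_{s+1})\le\beta_{s+1}$. Thus each row of $K$ is non-decreasing in $s$ and sums to at most one. It follows that $\sum_sK_{t,s}^2\le\beta_{t-1}$, and that for every vector $\psi$,

$$|(K\psi)_t|\le\max_{1\le n\le t}\frac1n\sum_{s=t-n}^{t-1}|\psi_s|.$$

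The one-sided maximal operator on the right has Euclidean operator norm at most 2 (Hardy and Littlewood 1930). Hence so does $K$.

Fix $k$ and define, for $t<k$,

$$w_t=\alpha_t\prod_{t<l<k}(1-\alpha_l),\qquad c_t=w_t\sigma_t.\tag{10}$$

If all times before $k$ are gamble times, then (8) and (9) give

$$X_k(a)=\sum_tc_tY_t(a)-\lambda\sum_s\Big(\sigma_s\sum_{t>s}w_tK_{t,s}\Big)Y_s-\sum_tw_t\gamma_t.$$

By (7), it is likely that the first sum is at least $|c|/2$ for some $a$. The coefficients of the second sum lie between $0$ and $K^{\top}c$, so their norm is at most $2|c|$. By (6), that sum is likely at most $|c|/4$.

For the third sum, take $n=\min\{k,\lceil1/\alpha_{k-1}\rceil\}\le2\ell_k$. The last $n$ weights $w_t$ either are all the weights or sum to at least $1-1/e$. Because $\sigma_t$ increases, these indices carry at least half of $\sum c_t$. Consequently,

$$\sum w_t\gamma_t\le g\sum c_t\le3g\sqrt{\ell_k}\,|c|\le|c|/4.$$

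So $k$ is a gamble time, and the claim follows by induction. This proves the theorem when $\ell_T\le\ell^*$.

**Once the Actor's Memory Is Long:** Assume $\ell_T>\ell^*$. Continue the algorithm beyond $T$ with its last learning rates.

By (5), $(k+1)\beta_k$ is non-decreasing, so $H/4<T\beta_{T-1}(1+\ln T)$. Combine this with $\ell^*<T\le H^5/(\varepsilon^2J^{20})$, and put $u_k=\sigma_k\sqrt{\beta_k}$. For all $k$, one obtains

$$\beta_k\ge J^{18}/\ell^*,\qquad1/H\le J^{-9},\qquad\gamma_k\le J^{-9}u_k.\tag{11}$$

Let $k_0$ be the first time with $\ell_{k_0}\ge\ell^*/2$. For $s\ge k_0$, let $\tau_s=\lceil J^6/\beta_s\rceil\le2J^{-12}\ell^*$. By (5), $R\le J$, and the concavity of $\sigma_k$, each of $k,\alpha_k,\beta_k,\sigma_k$ varies by a factor of at most $1.1$ on $[s-2,s+\tau_s]$. In particular, $\ell_{k_0+\tau_{k_0}}\le\ell^*$. Thus $k_0+\tau_{k_0}<T$, and all times up to $k_0+\tau_{k_0}$ are gamble times.

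Rescale the leads as $q_k(a)=(\beta_{k-1}/\alpha_{k-1})X_k(a)$, and let $q_k=\max_aq_k(a)$. Then

$$q_{k+1}(a)=\chi_kq_k(a)+\beta_k\big(\sigma_kY_k(a)-\lambda v_k-\gamma_k\big),\qquad\chi_k=(1-\alpha_k)\frac{\beta_k\alpha_{k-1}}{\beta_{k-1}\alpha_k}.\tag{12}$$

For $k\ge k_0$, one has $1-\alpha_k-1/k\le\chi_k\le1+R/k$, so $|\chi_k-1|\le J^{-9}\beta_k$.

The key quantity is

$$z_k=v_k-\max\{q_k,0\}.$$

It satisfies $z_k\le v_k$, with equality at stay times. Moreover,

$$z_{k+1}\le z_k+(1-\chi_k)(v_k-z_k)+\beta_k(\gamma_k-v_k/H).$$

At a gamble time, this follows by subtracting (12) for the greedy gamble from (8), since the noise cancels. At a stay time, it follows from $z_{k+1}\le v_{k+1}$. By (11), whenever $z_k\le0$ and $v_k\le u_k$,

$$z_{k+1}\le(1-2J^{-9}\beta_k)z_k+2J^{-9}\beta_ku_k.\tag{13}$$

Thus $z_k$ follows the critic downward but can rise only slowly.

Call $t$ *clean* if $v_{k+1}\le0$ for every stay time $k<t$. By (6) and $\sum_lK_{t,l}^2\le2\beta_t$, each of the events

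$$\sum_{l=s}^{t-1}K_{t,l}\sigma_lY_l\le u_t,\qquad0\le s<t\le2T,$$

is likely. Unrolling (8) back to the last stay time, or to time $0$, shows that $v_t\le u_t$ at every clean $t\le2T$.

Call $s\ge k_0$ a *checkpoint* if it is a clean gamble time with $z_s\le-3u_s/J^2$. For a checkpoint $s\le T$, write $u,\beta,\tau$ for $u_s,\beta_s,\tau_s$. Then

$$\text{every }k\in[s,s+\tau]\text{ is clean and has }z_k\le-2u/J^2.\tag{14}$$

This follows by induction on $k$. Since $\beta\tau\le2J^6$, iterating (13) gives $z_{k+1}\le(1-4J^{-3})z_s+5J^{-3}u\le-2u/J^2$. At a stay time $v_k=z_k$, so (8) and (11) give $v_k\le v_{k+1}\le0$.

**Checkpoints Recur:** Let $s\le T$ be a checkpoint, or let $s=k_0$, and keep the abbreviations $u,\beta,\tau$. Suppose that $(s,s+\tau]$ contains no checkpoint. All times in that interval are clean, so each gamble time $t$ in it has

$$-4u/J^2\le v_t\le2u.\tag{15}$$

The first step is to show that there are at most $n=\lceil J^3/\beta\rceil$ such times. Let $\Phi(v)=(4u-v)^2$. At a gamble time in the interval that satisfies (15), one has $|v_{t+1}|\le4u$ and $|\Phi(v_{t+1})-\Phi(v_t)|\le64\sqrt\beta\,u^2$. The conditional mean of this increment is at least

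$$2\beta_t(4u-v_t)v_t+\beta_tu_t^2/J\ \ge\ \beta u^2/(2J).$$

Apply Azuma's inequality to the centered increments at the first $n$ gamble times in the interval that satisfy (15), padding with zeros if there are fewer. For each fixed $s$, it is likely that their sum is at least $-n\beta u^2/(4J)$.

If the interval had $n+1$ gamble times, the first $n$ would therefore raise $\Phi$ by at least $J^2u^2/4$ in total. The intervening stay times keep $|v|\le4u$ and move $v$ by at most $12J^{-3}u$ in total. They change $\Phi$ by at most $u^2$. This contradicts $0\le\Phi\le64u^2$, so there are at most $n$ gamble times.

For $s=k_0$ this is already impossible, because all $\tau>n$ times are gamble times.

For a checkpoint $s$, let $a$ be the greedy gamble at $s$, so that $q_s(a)\ge0$. By (12),

$$q_{s+\tau}(a)\ge\sum_{t=s}^{s+\tau-1}\pi_t\beta_t\big(\sigma_tY_t(a)-\lambda v_t-\gamma_t\big),$$

with deterministic factors $\pi_t=\prod_{t<l<s+\tau}\chi_l\in[1/2,2]$. The sum has three parts.

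- By (6), conditionally on the history at $s$, the noise is likely to contribute at least $-J^3u$.
- There are at most $n+1$ gamble times, and their drift contributes at least $-18J^3u$.
- There are at least $\tau/2$ stay times. By (14), each has $-\lambda v_t-\gamma_t\ge u/J^2$. Their drift contributes at least $J^4u/5$.

Hence $q_{s+\tau}\ge3u$ and $z_{s+\tau}\le-u$. So $s+\tau$ is a checkpoint, again a contradiction.

**The Delivered Policy:** It follows that there is a last checkpoint $s\le T$, and that $T<s+\tau_s$. Take $w$ and $c$ from (10) with $k=T$, and put

$$\Lambda=\sum_{t<T}w_t(\lambda v_t+\gamma_t).$$

For each fixed $s$, (6) and a union bound make it likely that $\sum_{t<s}c_tY_t(a)\le3|c|$ for all $11^J$ gambles. Since $s$ is a gamble time, (9) shows that the terms $t<s$ contribute at most $3|c|$ to $\Lambda$. The remaining times are clean, and they contribute at most

$$3\tau_s\alpha_su_s\le7J^{-3}\alpha_{T-1}\sigma_T\sqrt{\ell^*}.$$

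On the last $\lfloor\ell^*/J\rfloor$ indices, (5) gives $\alpha_t\le2\alpha_{T-1}<2/\ell^*$. There $w_t\ge\alpha_{T-1}/2$ and $\sigma_t\ge\sigma_T/2$, so

$$|c|\ge\tfrac18\,\alpha_{T-1}\sigma_T\sqrt{\ell^*/J}.$$

Consequently $\Lambda\le4|c|$. By (7), it is likely that some gamble at $o'$ has a final lead of at least $5|c|-\Lambda>0$. The delivered policy then gambles at $o'$. ∎

## 5 CONVERGENCE PROPERTIES OF THE CORRECTED ALGORITHM

Two lemmas are presented first. The first shows that an average of the corrected critic performs value iteration with perturbed rewards. Define

$$U_0=0,\qquad U_{k+1}=(1-\alpha_k)U_k+\alpha_kV_k,$$

$$\xi_k=\delta_k-D(V_k),\qquad E_0=-\bar r,\qquad E_{k+1}=(1-\alpha_k)E_k+\alpha_k\xi_k,$$

$$G_k=\frac{\alpha_k}{\beta_k}(V_k-U_k),\qquad F_k=G_k-M_k,\qquad1+\theta_k=\frac{\alpha_k\beta_{k+1}}{\alpha_{k+1}\beta_k}.$$

The $\xi_k$ are martingale differences. A function of the state is also regarded as a function of the pair.

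**Lemma 1** In the corrected AC, $\|V_k\|,\|U_k\|\le H$ and $\|P_k\|,\|\xi_k\|,\|E_k\|\le2H$. Furthermore,

$$P_k=D(U_k)+E_k,\qquad F_{k+1}=(1-\alpha_k)F_k-\theta_kG_{k+1},\qquad F_0=0,\tag{16}$$

$$U_{k+1}=U_k+\beta_kG_k,\qquad G_k=\max_a\,(D(U_k)+E_k+F_k).\tag{17}$$

*Proof.* Let $\tilde\delta_k(i)$ be the bracket in (4). Equation (2) gives

$$M_{k+1}=(1-\alpha_k)M_k+\alpha_k\tilde\delta_k.\tag{18}$$

Evaluating (2) at the old and new greedy actions yields

$$\delta_k(i,\mu_k(i))\le\tilde\delta_k(i)\le\delta_k(i,\mu_{k+1}(i)).$$

Thus $V_{k+1}(i)$ lies between two numbers of the form $(1-\beta_k)V_k(i)+\beta_k(r+\lambda V_k(j))$. The bounds follow by induction.

The identity for $P_k$ holds because $D$ is affine. Next,

$$V_{k+1}-U_{k+1}=(1-\alpha_k)(V_k-U_k)+\beta_k\tilde\delta_k.$$

Multiplying by $\alpha_k/\beta_k$ and subtracting (18) gives the recursion for $F_k$. Equation (17) then follows from the definitions. ∎

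**Lemma 2** There is a function $\phi$ with $0\le\phi\le3H^{3/2}$ such that, for every pair $x=(i,a)$,

$$\sigma(x)+\lambda p_x\phi\le\phi(i).$$

Moreover, let $\beta\in(0,1]$ and $W_{k+1}=W_k+\beta\max_a(D(W_k)+e_k)$. Let $W'_k$ satisfy the same recursion with perturbations $e'_k$. If $|e_k-e'_k|\le b_1\sigma+b_2$ for $s\le k<t$, where $b_1,b_2\ge0$, then

$$\|W_t-W'_t\|\le3b_1H^{3/2}+b_2H+(1-\beta/H)^{t-s}\|W_s-W'_s\|.$$

*Proof.* Put $f=H-h^*\in[0,2H]$ and $X=H-r(i,a,j)-\lambda h^*(j)$. Then $0\le X\le2+\lambda f(j)$, so convexity gives $X^2\le4H+\lambda f(j)^2$. Bellman optimality gives $\mathsf EX\ge f(i)$. Hence

$$\sigma(x)^2\le4H+\lambda p_xf^2-f(i)^2.$$

Since $\sigma\le(\sigma^2+H)/(2\sqrt H)$, the function $\phi=\frac52H^{3/2}-f^2/(2\sqrt H)$ has the stated properties.

For the second claim, note that

$$|W_{k+1}-W'_{k+1}|\le(1-\beta)|W_k-W'_k|+\beta\max_a\big(b_1\sigma+b_2+\lambda p|W_k-W'_k|\big).$$

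Induction now gives $|W_k-W'_k|\le b_1\phi+b_2H+(1-\beta/H)^{k-s}\|W_s-W'_s\|$. ∎

### 5.1 The Minimax Rate

**Theorem 2** There is an absolute constant $C_2$ with the following property. For $\varepsilon,\nu\in(0,1]$, let $L=\lceil C_2\ln(3NH/(\varepsilon\nu))\rceil$, and set

$$\alpha=\frac{\varepsilon^2}{H^3L^6},\qquad\theta=\frac\alpha{L^2},\qquad\alpha_k=\frac{\alpha}{(1+\theta)^k},\qquad\beta_k=\beta=H\alpha.$$

Run the corrected AC for

$$T=\lceil2\theta^{-1}\ln(20H/\varepsilon)\rceil\le H^3L^9/\varepsilon^2$$

sweeps. On every MDP of Section 2.1, the delivered policy is $\varepsilon$-optimal with probability at least $1-\nu$.

These rates are $R$-regular with $R=1+2\ln(20H/\varepsilon)$. Theorems 1 and 2 therefore separate the two algorithms by a factor of at least $H^2$, up to logarithms, on the same MDP and within the same class of rates.

*Proof.* The constants $C$ below do not depend on $C_2$, which is taken large. Put

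$$k_1=\lceil L/\alpha\rceil,\qquad n=\lfloor1/(4\beta)\rfloor,\qquad b=\frac{\varepsilon}{H^{3/2}L}.$$

The definitions give $H^2L\le n\le1/\theta\le T/2$ and

$$\alpha\sqrt{TL}\le b,\qquad\alpha\sqrt{nL}\le b/\sqrt H,\qquad n\alpha\le1/H,\qquad e^{-L/3}\le\theta/H^2.$$

Let $\Pi_{s,t}=\prod_{k=s}^{t-1}(1-\alpha_k)$. Since $\alpha_k\ge\alpha/3$ for $k\le1/\theta$, one has $\Pi_{s,t}\le e^{-L/3}$ whenever $s+k_1\le\min\{t,1/\theta\}$.

For $u\le2H$, let $\mathcal H(k_0,u)$ be the statement

$$\|U_k-h^*\|\le u\quad\text{and}\quad H\|G_k\|\le w:=\max\{u,\sqrt H\}\qquad(k_0\le k\le T).$$

By Lemma 1, $\mathcal H(0,2H)$ holds. Assume $\mathcal H(k_0,u)$, where $u\ge\varepsilon/20$ and $k_0+2k_1\le1/\theta$. It will be shown that $\mathcal H(k_0+2k_1,u/2)$ follows, outside an event of probability at most $2NT^2e^{-L}$.

**The Noise:** For $k\ge k_0$,

$$\alpha_k\|V_k-h^*\|\le\alpha u+\beta\|G_k\|\le2\alpha w.$$

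So $\alpha_k\xi_k(x)$ has conditional standard deviation at most $\alpha(\sigma(x)+2w)$. Multiply each increment by the predictable indicator that the two bounds in $\mathcal H$ hold at its time, and apply Freedman's inequality. Outside the exceptional event, for all $k_0\le s<t\le T$,

$$|E_t-\Pi_{s,t}E_s|\le C\alpha\big[(\sigma+w)\sqrt{(t-s)L}+HL\big].$$

Use this first with $s=k_0$, and then for $t-s\le n$, where $1-\Pi_{s,t}\le1/H$. For $k_0+k_1\le s\le t\le\min\{s+n,T\}$, the result is

$$|E_t|\le Cb(\sigma+w),\qquad|E_t-E_s|\le Cb(\sigma+w)/\sqrt H.\tag{19}$$

**The Offset:** By (16) and (17),

$$F_t=\Pi_{k_0,t}F_{k_0}-\frac\theta\beta\sum_{k=k_0}^{t-1}\Pi_{k+1,t}(U_{k+2}-U_{k+1}).$$

The weights increase with $k$ and lie in $[0,1]$. Every $U_k$ that appears is within $2u$ of $h^*$. This includes $U_{T+1}$, because $\|U_{T+1}-U_T\|\le\alpha w\le u$. Summation by parts therefore bounds the sum by $4u$.

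Now use $\theta/\beta=1/(HL^2)$ and $\|F_{k_0}\|\le4H$. Then apply the one-step recursion in (16). On the same range as (19),

$$\|F_t\|\le\frac{Cu}{HL^2},\qquad\|F_t-F_s\|\le\frac{Cw}{H^2L^2}.\tag{20}$$

**The Averaged Critic:** Apply Lemma 2 to $U_k$ and the constant sequence $h^*$, starting at time $k_0+k_1$. For $k\ge k_0+2k_1$,

$$\|U_k-h^*\|\le CbHw+Cu/L^2\le Cu/L\le u/2.$$

**The Critic's Fluctuation:** Apply Lemma 2 again, now to $U_k$ and its time shift $U_{k+n}$. For $k\ge k_0+2k_1$ and $k+n\le T$, the increment bounds in (19) and (20) give

$$\|U_{k+n}-U_k\|\le Cb\sqrt H\,w+\frac{Cw}{HL^2}\le\frac{Cw}{HL}.$$

Since $\beta n\ge1/8$, the average of $G_k,\dots,G_{k+n-1}$ satisfies the same bound with a larger $C$.

Let $m=\max_{k\le t\le k+n}\|G_t\|$. For $s,t$ in this interval, (17) and $\sigma\le H$ give

$$\|G_t-G_s\|\le2\beta nm+\|E_t-E_s\|+\|F_t-F_s\|\le\frac m2+\frac{Cw}{HL}.$$

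Comparing each $G_t$ with the average yields $m\le m/2+Cw/(HL)$. Hence $Hm\le w/2$. These intervals cover $[k_0+2k_1,T]$, which proves $\mathcal H(k_0+2k_1,u/2)$.

**The Delivered Policy:** Repeat this step, starting from $(0,2H)$, for as long as $u\ge\varepsilon/20$. There are at most $L/4$ rounds, so the requirement $k_0+2k_1\le1/\theta$ always holds. The total failure probability is at most $LNT^2e^{-L}\le\nu$.

The last round has $u<\varepsilon/10$ and $w=\sqrt H$. The decay of the actor's rate gives $\|G_T\|\le2\alpha_T/\alpha\le\varepsilon/(10H)$. With (20), this implies $H\|M_T\|\le\varepsilon/5$.

By (16), $D(U_T)(i,d(i))=M_T(i)-E_T(i,d(i))$. Therefore

$$h_d-U_T=(I-\lambda p_d)^{-1}\big(M_T-E_T(\cdot,d(\cdot))\big).$$

Lemma 2 gives $(I-\lambda p_d)^{-1}\sigma(\cdot,d(\cdot))\le\phi$. With (19), one concludes that

$$\|h_d-h^*\|\le\varepsilon/10+\varepsilon/5+CbH^{3/2}\le\varepsilon.\qquad∎$$

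### 5.2 Agreement with the Model-Based Solution

The next result compares the two methods on the same simulated data. Write

$$\bar V=\frac1T\sum_{k<T}V_k,\qquad\bar P=\frac1T\sum_{k<T}\delta_k.$$

**Theorem 3** Let $T\ge4H^4$ and $\kappa=\sqrt T/H$. Run the corrected AC with

$$\alpha_k=\frac1{k+\kappa},\qquad\beta_k=\frac\kappa{k+\kappa}.$$

Let $\nu\in(0,1)$ and $L=\ln(3NT/\nu)$. On every MDP of Section 2.1, with probability at least $1-\nu$,

$$\|\bar V-\hat h\|+\|\bar P-\hat D(\hat h)\|\le C\,H^3L^{3/2}\,T^{-3/4}.$$

The averages need no additional storage. They equal $V_T-\kappa M_T$ and $P_T$, respectively, multiplied by $(T+\kappa-1)/T$.

*Proof.* Here $\theta_k=0$, so $F_k=0$ and $V_k=U_k+\kappa M_k$. With $n_k=k+\kappa-1$,

$$n_kU_k=\sum_{s<k}V_s,\qquad n_kP_k=\sum_{s<k}\delta_s,\qquad n_kE_k=-(\kappa-1)\bar r+\sum_{s<k}\xi_s.\tag{21}$$

This proves the last assertion. Below, $O(NT^2)$ concentration bounds are used, with constants chosen so that their total failure probability is at most $\nu$.

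**Tracking:** Fix $1\le k\le T$, and put $\omega_s=1/n_s-1/n_k$ for $s\le k$. The squared coefficients of the martingale differences in $E_k-E_s$ sum to $s\omega_s^2+(k-s)/n_k^2\le\omega_s$. Azuma's inequality gives

$$\|E_k-E_s\|\le CH\sqrt{L\omega_s}+\kappa\omega_s,\qquad\|E_k\|\le CH\sqrt{L/n_k}+\kappa/n_k.\tag{22}$$

By (17) and the contraction property,

$$\|U_{s+1}-h[E_k]\|\le(1-\beta_s/H)\|U_s-h[E_k]\|+\beta_s\|E_s-E_k\|.$$

Since $U_0=0=h[E_0]$, unrolling and using (1) gives

$$\|U_k-h[E_k]\|\le H\sum_{s<k}\pi_s\|E_s-E_k\|.$$

Here $\pi$ is a probability vector. With $q=\kappa/H\ge2$, its partial sums satisfy

$$\pi_0+\dots+\pi_s=\prod_{t=s+1}^{k-1}(1-q/n_{t+1})\le(n_{s+1}/n_k)^q.$$

Using $n_{t+1}\le2n_t$ and $q\le n_k$, one obtains

$$\sum_{s<k}\pi_s\omega_s=\sum_{t<k}\frac{\pi_0+\dots+\pi_t}{n_tn_{t+1}}\le\frac2{n_k^2}\Big(1+\frac{n_k}{q-1}\Big)\le\frac{6H}{\kappa n_k}.$$

Jensen's inequality and (22) now yield

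$$\|U_k-h[E_k]\|\le CH^{5/2}\sqrt{\frac L{\kappa n_k}}.\tag{23}$$

By (1) and (16), $\|M_k\|\le2\|U_k-h[E_k]\|$. Hence

$$\|V_k-h^*\|\le(1+2\kappa)\|U_k-h[E_k]\|+H\|E_k\|\le CH^{5/2}\sqrt{\frac{L\kappa}{n_k}}.\tag{24}$$

The final bound also holds for $k=0$.

**The Leading Noise:** Define

$$Z=\hat D(h^*)-D(h^*),\qquad\bar\xi=\frac1T\sum_{k<T}\xi_k.$$

Each coordinate of $T(\bar\xi-Z)$ is a sum of martingale differences bounded by $2\|V_k-h^*\|$. Multiply them by the predictable indicators of (24), and apply Azuma's inequality. Since $\sum_{k<T}1/n_k\le CL$,

$$\|\bar\xi-Z\|\le CH^{5/2}L^{3/2}\sqrt\kappa/T=CH^2L^{3/2}T^{-3/4}.$$

By (21), $\bar r+E_T=(T/n_T)(\bar r+\bar\xi)$. Therefore $h[E_T]=(T/n_T)h[\bar\xi]$, and (23) gives $\|\bar V-h[\bar\xi]\|\le CH^3\sqrt L\,T^{-3/4}$. Since $\bar P=D(\bar V)+\bar\xi$, it follows from (1) that

$$\|\bar V-h[Z]\|+\|\bar P-D(h[Z])-Z\|\le CH^3L^{3/2}T^{-3/4}.\tag{25}$$

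**The Empirical MDP:** For every $V$,

$$\hat D(V)(x)=D(V)(x)+Z(x)+\lambda(\hat p_x-p_x)(V-h^*).\tag{26}$$

Hoeffding's inequality gives $\|Z\|\le\zeta:=CH\sqrt{L/T}$.

For a pair $x$ and a grid point $t\in\{l\zeta/T:l=-T,\dots,T\}$, let $Z^{x,t}$ be $Z$ with coordinate $x$ replaced by $t$. Then $h[Z^{x,t}]$ is independent of the transitions from $x$. Conditional on the other transitions, Hoeffding's inequality gives

$$|(\hat p_x-p_x)(h[Z^{x,t}]-h^*)|\le C\sqrt{L/T}\,\|h[Z^{x,t}]-h^*\|.$$

Take a union bound over $x$ and $t$, and choose the grid point nearest to $Z(x)$. By (1),

$$|(\hat p_x-p_x)(h[Z]-h^*)|\le CH\zeta\sqrt{L/T}+2H\zeta/T\le CH^2L/T.$$

By (26), the Bellman residual of $h[Z]$ in the empirical MDP is at most $CH^2L/T$. The contraction property of that MDP gives

$$\|\hat h-h[Z]\|+\|\hat D(\hat h)-D(h[Z])-Z\|\le CH^3L/T.\tag{27}$$

Combining (25) and (27) completes the proof. ∎

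Call a pair $x$ *optimal* if $D(h^*)(x)=0$. The following consequence shows that the two methods also resolve ties between noisy optimal actions in the same way.

**Corollary 1** Fix an MDP, and let $T\to\infty$ with the rates of Theorem 3. Let $W(x)$ be independent centered normal variables with variances $\sigma(x)^2$. Both $\sqrt T(\bar V-h^*)$ and $\sqrt T(\hat h-h^*)$ converge in law to the coordinatewise maximum

$$\psi(W)=\max_{\mu\text{ optimal}}(I-\lambda p_\mu)^{-1}W(\cdot,\mu(\cdot)).$$

If $\sigma(x)>0$ for every optimal pair, then, with probability tending to one, $d$ is the unique optimal policy of the empirical MDP.

*Proof.* When $\|Z\|$ is small, the non-optimal pairs remain non-optimal by a fixed margin under the rewards $\bar r+Z$. Hence $h[Z]=h^*+\psi(Z)$. The map $\psi$ is continuous and positively homogeneous, and $\sqrt T\,Z$ converges in law to $W$. The first claim follows from (25) and (27) with $\nu=1/T$.

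On the optimal pairs, the same bounds show that $\sqrt T\,\bar P$ and $\sqrt T\,\hat D(\hat h)$ converge jointly to a common limit,

$$W(x)+\lambda p_x\psi(W)-\psi(W)(i).$$

This is the advantage function of the MDP restricted to the optimal pairs, with rewards $W$. A tie for its maximum requires a policy $\mu$ and a pair $x$ unused by $\mu$ whose advantage against $\mu$ is zero. That is a linear equation in which $W(x)$ has coefficient one, so it has probability zero. Both tables therefore have the same unique maximizers with probability tending to one. ∎

## 6 CONCLUSIONS

In the synchronous bounded AC with regular learning rates, the fixed-policy critic costs at least a factor of $H^2$ in worst-case simulation effort, up to logarithms, for large $H$ and $\varepsilon\le1$. The whole loss can be removed by modifying only the sweeps in which the greedy action changes. The corrected algorithm stays bounded without a projection. With one schedule it attains the minimax rate, and with another it reproduces the model-based solution to first order. In both schedules the critic is faster than the actor, which reverses the order used by Gosavi (2020).

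The constants and logarithmic powers have not been optimized, and those in Theorems 1 and 2 are too large to guide tuning. Three questions are left open: (i) whether the uncorrected algorithm attains the exponent five, (ii) whether the lower bound extends to irregular rates and to updates made after every single transition, and (iii) how far beyond $\varepsilon=1$ the corrected algorithm remains minimax optimal.
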